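# FOR WHICH SOLUTIONS AND PENALTY ORDERS IS THE OPTIMAL REGULARIZATION PARAMETER INSENSITIVE TO THE LOSS FUNCTION?

Claude

*Autonomous unpublished manuscript*

*Key Words and Phrases: deconvolution; generalized cross-validation; order of the penalty; saturation; inefficiency.*

## ABSTRACT

Wahba and Wang compared the regularization parameters that minimize predictive and solution mean square error in periodic deconvolution, for solutions whose Fourier coefficients follow a power law. We keep their Fourier coefficient model, with a polynomially decaying kernel, and allow an arbitrary solution. For the solution error, and for a range of Sobolev losses, we find the exact order of the inefficiency caused by tuning for prediction. For a fixed penalty order $m$, we give a necessary and sufficient condition on the solution for this inefficiency to be bounded. If $m$ may depend on the sample size $n$, the inefficiency is bounded for every solution if and only if $m$ is at least of order $\sqrt{\log n}$. When $m\to\infty$, $m=o(\log n)$ and the loss weights are asymptotic to a power, we also find the worst case with its sharp constant. For normal errors, the conclusions about the inefficiency hold for generalized cross-validation restricted to at most $n/2$ degrees of freedom.

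## 1. INTRODUCTION

Suppose that the periodic convolution

$$g(t)=\int_0^1 h(t-u)f(u)\,du$$

is observed at $n$ equally spaced points, in white noise of variance $\sigma^2$. The regularized estimate of $f$ minimizes the mean squared residual plus a multiple $\lambda$ of $\int (f^{(m)})^2$. Let $\lambda_P$ minimize the mean square prediction error (MSPE), and let $\lambda_S$ minimize the mean square solution error (MSSE). Generalized cross-validation (GCV) aims at $\lambda_P$ (see [3, 6, 8]), although MSSE is usually the error of interest. The cost of this mismatch is the inefficiency

$$I_n=\mathrm{MSSE}(\lambda_P)/\mathrm{MSSE}(\lambda_S).$$

Wahba and Wang [13] assumed that the Fourier coefficients $f_k$ and $h_k$ have the exact orders $k^{-\alpha}$ and $k^{-\beta}$. They showed that $\lambda_P$ and $\lambda_S$ have the same order if $\alpha<2m+\beta+\frac12$, and that $\lambda_P=o(\lambda_S)$ otherwise. They concluded that, in theory, one should take $m$ large enough to be in the first case.

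Lukas [9] obtained a similar dichotomy for the minimizer of the expected GCV function, for more general operators and a class of solutions. Li and Werner [7] bounded the solution error of unbiased prediction risk minimization and deduced minimax rates over source sets. Blanchard, Hoffmann and Reiß [1] bounded the solution error of residual-based stopping rules by the larger of a strong oracle error and a rescaled weak oracle error. The upper half of our Lemma 2 is a bound of this kind, and we take the use of balanced oracles from [1]. Spectral cut-off, which does not saturate, was studied by Chernousova and Golubev [2] and by Jahn and Kirilin [4]. The latter show that GCV then matches the best cut-off for a general solution, up to a constant and with high probability. Stein [11] studied the joint estimation of $m$ and $\lambda$ in spline smoothing. To our knowledge, none of this work characterizes the solutions for which $I_n$ is bounded, or determines the order $m$ needed to cover all solutions.

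We answer both questions in the model of [13]. For MSSE, with $\beta>0$, $4m+2\beta>1$ and any nonzero $f\in L_2$, the Theorem in Section 6 gives the following.

For fixed $m$, $I_n$ is bounded if and only if, for some $C$,

$$\sum_{k\le N}k^{4m+2\beta}f_k^2\le C\,N^{4m+2\beta}\sum_{k>N}f_k^2\qquad\text{for all }N\ge1. \tag{1.1}$$

If (1.1) fails, no other sequence of parameters attains both optimal rates either.

The dichotomy of [13] depends on the power law being exact. If we know only that $k^{-\alpha_2}\lesssim|f_k|\lesssim k^{-\alpha_1}$ with $\frac12<\alpha_1<\alpha_2$, then for every fixed $m$ the inefficiency can grow like a power of $n$ along a subsequence. We find the largest such power.

Over a ball in $L_2$, the worst inefficiency has the order $n^\kappa$, uniformly in $m\ge m_0$, where $m_0$ is any fixed admissible order and

$$\kappa=\frac{2\beta(2\beta+1)}{(4m+4\beta+1)(4m+6\beta+1)}.$$

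Hence $I_n$ is bounded for all $f$ exactly when $m\gtrsim\sqrt{\log n}$. If $m\sim c\sqrt{\log n}$ and $k^\beta|h_k|$ converges, then

$$\sup_f\ \limsup_{n\to\infty}I_n=\max\Big\{2\beta+1,\ \exp\frac{\beta(2\beta+1)}{8c^2}\Big\}.$$

For normal errors, these statements about $I_n$ also hold for the expected loss of the GCV estimate with at most $n/2$ degrees of freedom.

## 2. THE MODEL AND THE BALANCING LEMMA

As in [13], we pass to Fourier coefficients and ignore aliasing. The data are

$$y_k=g_k+\sqrt\epsilon\,\xi_k,\qquad g_k=h_kf_k,\qquad \epsilon=\sigma^2/n,\qquad k=1,\dots,n,$$

where the $\xi_k$ are uncorrelated, with mean 0 and variance 1. The estimate of order $\mu$ is $\hat f_k=h_ky_k/(h_k^2+\lambda k^{2\mu})$ for $k\le n$, and $\hat f_k=0$ for $k>n$.

The loss is $\|\hat f-f\|_q^2=\sum_kq_k(\hat f_k-f_k)^2$ with $q_k\asymp k^\gamma$, and its expectation is $\mathrm{MSE}_q$. The choice $q_k=1$ gives MSSE. Put $w_k=q_k/h_k^2$ and $s=\gamma+2\beta$. We assume throughout that $\|f\|_q<\infty$ and that, for some $\beta\ge0$, $m_0>0$ and $L\ge1$,

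$$L^{-1}\le k^{2\beta}h_k^2\le L,\qquad L^{-1}\le k^{-s}w_k\le L,\qquad 0<s<4(m_0+\beta)-1. \tag{2.1}$$

The last condition makes the loss stronger than the predictive loss and keeps the variance series convergent.

The order $\mu$ ranges over a compact set $\mathcal M\subset[m_0,\infty)$, which may depend on $n$. We write $m=\max\mathcal M$, so that the setting of [13] is $\mathcal M=\{m\}$. Let

$$r_\mu=2(\mu+\beta),\qquad r=r_m,\qquad r_0=r_{m_0},\qquad \lambda=N^{-r_\mu}.$$

The parameter is $\theta=(\mu,N)\in\Theta=\mathcal M\times[1,n]$. For fixed $f\ne0$ and large $n$, the restriction on $N$ excludes no minimizer of the risks below. Indeed, outside this range they are bounded away from zero, while their minima tend to zero.

Unless we say otherwise, the constants $c$, $C$ and those implied by $\lesssim$ and $\asymp$ depend only on $\beta,\gamma,m_0,L$. We take $n\ge n_0$, where $n_0$ may also depend on an upper bound $Q$ for $\|f\|_q^2/\sigma^2$.

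For $k\le n$ put $x_k=\lambda k^{2\mu}/h_k^2$ and $a_k=1/(1+x_k)$. For $k>n$ put $a_k=0$. Let $b_k=1-a_k$. Then

$$a_k\asymp\min\{1,(N/k)^{r_\mu}\}\quad(k\le n),\qquad b_k\asymp\min\{1,(k/N)^{r_\mu}\}\quad(k\ge1), \tag{2.2}$$

with lower constant $1/(1+L)$ and upper constant $L$.

The index $t=0$ will refer to prediction, with weights $w_{k,0}=1$. The index $t=s$ will refer to the $q$-loss, with weights $w_{k,s}=w_k$. The loss and the risk are

$$D_t(\theta)=\sum_kw_{k,t}(\sqrt\epsilon\,a_k\xi_k-b_kg_k)^2,\qquad R_t(\theta)=\mathcal B_t(\theta)+\epsilon V_t(\theta),$$

where $\mathcal B_t=\sum w_{k,t}b_k^2g_k^2$ and $V_t=\sum w_{k,t}a_k^2$. Thus $R_0=\mathrm{MSPE}$ and $R_s=\mathrm{MSE}_q$. Let $R_t^*=\min_\Theta R_t$, let $\theta_P$ be any minimizer of $R_0$, and define

$$I_n=R_s(\theta_P)/R_s^*,\qquad J(\theta)=R_0(\theta)/R_0^*.$$

Following [13], we call a sequence of parameters *optimal* for $R_t$ if its risk is $O(R_t^*)$.

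We compare the bias with

$$B_t(N)=\sum_{k\ge1}k^tg_k^2\min\{1,(k/N)^{2r}\}.$$

This function is continuous, and

$$z^{-2r}B_t(N)\le B_t(zN)\le B_t(N)\qquad(z\ge1). \tag{2.3}$$

Define the balancing points

$$\nu_t=\min\{N\ge1:\ B_t(N)\le\epsilon N^{t+1}\},\qquad \nu=\max(\nu_0,\nu_s).$$

If $\nu_t>1$, then $B_t(\nu_t)=\epsilon\nu_t^{t+1}$. In all cases

$$\sum_{k>\nu_s}k^sg_k^2\le\epsilon\nu_s^{s+1},\qquad \sum_{k>\nu_s}g_k^2\le\epsilon\nu_s. \tag{2.4}$$

**Lemma 1.** *Let $t\in\{0,s\}$. Then $V_t(\theta)\asymp N^{t+1}$ and $\mathcal B_t(\theta)\gtrsim B_t(N)$, with $\mathcal B_t(\theta)\asymp B_t(N)$ if $\mu=m$. Moreover $\nu_t\lesssim(1+Qn)^{1/(s+1)}$, and*

$$R_t^*\asymp R_t(m,\nu_t)\asymp\epsilon\nu_t^{t+1}.$$

**Proof.** The claims about $V_t$ and $\mathcal B_t$ follow from (2.2), because $r_0\le r_\mu\le r$ and $2r_0>s+1$.

Since $\min\{1,(k/N)^{2r}\}\le(k/N)^{s-t}$, we have $B_t(N)\le LN^{t-s}\|f\|_q^2$. This gives the bound on $\nu_t$, and so $\nu_t\le n$ for $n\ge n_0$.

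At $(m,\nu_t)$ the risk is $O(\epsilon\nu_t^{t+1})$. If $N\ge\nu_t$, the variance is at least of this order. If $N<\nu_t$, then $B_t(N)\ge B_t(\nu_t)=\epsilon\nu_t^{t+1}$. ∎

## 3. THE ERROR IN ONE NORM OF A PARAMETER TUNED IN ANOTHER

The next lemma determines the order of the $q$-risk of any parameter that predicts well.

**Lemma 2.** *For every $\theta=(\mu,N)\in\Theta$, with $J=J(\theta)$,*

$$\max(N,\nu_s)\gtrsim J^{-1/(2r)}\nu, \tag{3.1}$$

$$J^{-(s+1)/(2r)}\,\epsilon\nu^{s+1}\lesssim R_s(\theta)\lesssim J^{s+1}\epsilon\nu^{s+1}. \tag{3.2}$$

**Proof.** By Lemma 1, $R_0(\theta)\lesssim J\epsilon\nu_0$, and hence $N\lesssim J\nu_0$. Splitting the bias at $\nu$ and using (2.4), we get

$$R_s(\theta)\lesssim\nu^sR_0(\theta)+\sum_{k>\nu}k^sg_k^2+\epsilon N^{s+1}\lesssim J^{s+1}\epsilon\nu^{s+1}.$$

Now put $M=\max(N,\nu_s)$. Inequality (3.1) is immediate if $\nu_0\le2\nu_s$ or $M\ge\nu_0$. Otherwise (2.4) and $B_0(M)\le B_0(N)\lesssim J\epsilon\nu_0$ give

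$$\epsilon\nu_0=B_0(\nu_0)\le(M/\nu_0)^{2r}B_0(M)+\sum_{k>M}g_k^2\le CJ(M/\nu_0)^{2r}\epsilon\nu_0+\tfrac12\epsilon\nu_0 .$$

So $(M/\nu_0)^{2r}\ge1/(2CJ)$, which is (3.1). Finally, $R_s(\theta)\gtrsim\epsilon M^{s+1}$ by Lemma 1. ∎

It remains to compare $\nu_0$ with $\nu_s$. Write

$$p=2r+s+1,\qquad \kappa=\frac{s(s+1)}{(2r+1)p}.$$

**Lemma 3.** *Let $0\le A<2r+1$ and $K\ge1$. Suppose that $G_A=\sum k^{A-1}g_k^2$ is finite, and put*

$$\Lambda=\Big(\frac{G_A}{\epsilon K^A}\Big)^{s/\{(2r+1)(p-A)\}}.$$

*If $\sum_{k\le K}k^{2r+s}g_k^2\le C_1\epsilon K^p$ with $C_1\ge1$, then*

$$\sum_{k\le K}k^{2r}g_k^2\le C_1\epsilon(\Lambda K)^{2r+1}. \tag{3.3}$$

*In particular, with $K=\nu_s$ we have $\nu\le2\max(1,\Lambda)\,\nu_s$.*

**Proof.** Let $\vartheta=(2r+1-A)/(p-A)$, so that $2r=\vartheta(2r+s)+(1-\vartheta)(A-1)$. Hölder's inequality bounds the left side of (3.3) by $(C_1\epsilon K^p)^\vartheta G_A^{1-\vartheta}$, which is at most the right side.

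For $K=\nu_s$ the hypothesis holds with $C_1=1$. By (2.4),

$$B_0(x)\le\epsilon(\Lambda K)^{2r+1}x^{-2r}+\epsilon K.$$

At $x=2\max(1,\Lambda)K$ this is at most $\epsilon x$. ∎

## 4. THE INEFFICIENCY WHEN THE ORDER OF THE PENALTY GROWS

In this section $f$ is fixed, and constants may depend on $f$ and $\sigma$. We assume

$$\mathcal M=\{m_n\},\qquad m_n\to\infty,\qquad m_n=o(\log n),\qquad w_k/k^s\to1. \tag{4.1}$$

We write $N$ in place of $\theta$, and call a sequence $N=N_n$ *efficient* if $J(N)\to1$. Since $r\to\infty$, the bound $b_k(x)\le L(k/x)^r$ and the corresponding bound for $a_k$ give

$$V_t(x)\sim\frac{x^{t+1}}{t+1}\qquad\text{whenever }x\to\infty,\ x\le n. \tag{4.2}$$

If $g_{k_0}\ne0$, then $\epsilon\nu_t^{t+1}\ge B_t(\nu_t)\ge g_{k_0}^2\nu_t^{-2r}$. As $r=o(\log n)$, it follows that $\nu_t\to\infty$.

**Lemma 4.** *Assume (4.1), and let $N$ be any efficient sequence.*

(a) *For every $f\ne0$, $R_s(N)/R_s^*\le(1+o(1))\max\{s+1,n^\kappa\}$.*

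(b) *If $f_1$ is the only nonzero coefficient, then $R_s(N)/R_s^*\ge(1-o(1))n^\kappa$.*

(c) *For each $\delta\in(0,1)$ there are an $f$ and a subsequence, not depending on $N$, along which $\liminf R_s(N)/R_s^*\ge\delta(s+1)$.*

**Proof.** Fix $\eta\in(1,2)$. We shall let $\eta\downarrow1$ at the end of each part.

(a) Let $M$ minimize $R_s$, and put $K=\eta M$. Lemma 1 gives $M,N\lesssim\nu=o(n)$. Lemma 2 gives $R_s(N)\asymp\epsilon\nu^{s+1}$, so any term that is $o(\epsilon\nu^{s+1})$ is $o(R_s(N))$.

For $k\le K$, (2.2) shows that $b_k(M)\gtrsim(k/K)^r$ and $b_k(\eta K)\le L\eta^{-r}(k/K)^r$. Each $b_k(x)$ is nonincreasing in $x$. Therefore the inequality $R_s(M)\le R_s(\eta K)$ implies, for large $n$,

$$\sum_{k\le K}k^sg_k^2(k/K)^{2r}\lesssim\mathcal B_s(M)-\mathcal B_s(\eta K)\le\epsilon V_s(\eta K)\lesssim\epsilon K^{s+1}. \tag{4.3}$$

Since $R_s^*\to0$, we have $M\ge k_0$ eventually. Then (4.3) gives $K^p\gtrsim n$, so $M\to\infty$.

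Apply Lemma 3 with $A=0$. Here $\Lambda^{s+1}=(G_0/\epsilon)^\kappa\sim n^\kappa$, and $\Lambda\ge1$ for large $n$. With $\ell=\eta\Lambda K$, (3.3) gives

$$\sum_{k\le K}g_k^2(k/\ell)^{2r}=o(\epsilon\ell). \tag{4.4}$$

We need two more facts. First, $b_k(M)\to1$ uniformly in $k>K$. Second, efficiency and (4.2) give, uniformly in $1\le x\le\max(M,N)$,

$$\mathcal B_0(x)-\mathcal B_0(N)\ge\epsilon(N-x)-o(\epsilon\nu). \tag{4.5}$$

*Case I: $N\le M$.* All terms of the series for $\mathcal B_s(N)-\mathcal B_s(M)$ are nonnegative. Those with $k>K$ sum to $o(\mathcal B_s(M))$. By (4.5), those with $k\le K$ sum to at most

$$(1+o(1))K^s\{\mathcal B_0(N)-\mathcal B_0(M)\}\le\epsilon K^s(M-N)+o(\epsilon\nu^{s+1}).$$

Also $V_s(N)\le K^sN+o(\nu^{s+1})$. Hence

$$R_s(N)\le(1+o(1))\{\mathcal B_s(M)+\eta^s\epsilon M^{s+1}\}\le(1+o(1))\,\eta^s(s+1)R_s(M).$$

*Case II: $M<N\le\ell$.* The bias at $N$ is at most that at $M$. By (4.2),

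$$R_s(N)\le(1+o(1))(\ell/M)^{s+1}R_s(M)=(1+o(1))\,\eta^{2s+2}n^\kappa R_s(M). \tag{4.6}$$

*Case III: $N>\ell$.* Define

$$W_k=\int_0^N\{b_k(\max(x,\ell))^2-b_k(N)^2\}\,sx^{s-1}dx\ge0.$$

Integrating (4.5) gives

$$\sum_kg_k^2W_k\ge\epsilon\,\frac{N^{s+1}-\ell^{s+1}}{s+1}-o(\epsilon\nu^{s+1}). \tag{4.7}$$

By (4.4), the terms with $k\le K$ contribute $o(\epsilon\nu^{s+1})$ to the left side.

For $k\ge N$ we have $W_k\le k^s(1-b_k(N)^2)$. For $k<N$,

$$W_k+k^sb_k(N)^2\le\int_0^Nb_k(\max(x,\ell))^2sx^{s-1}dx\le k^s\Big(1+\frac{L^2s}{2r-s}\Big).$$

Thus $W_k+w_kb_k(N)^2\le(1+o(1))w_kb_k(M)^2$ uniformly in $k>K$. Using $b_k(N)\le b_k(M)$ for $k\le K$, we obtain

$$\mathcal B_s(N)+\sum_kg_k^2W_k\le(1+o(1))\mathcal B_s(M)+o(\epsilon\nu^{s+1}).$$

With (4.7) and (4.2), this yields

$$R_s(N)\le(1+o(1))\Big\{\mathcal B_s(M)+\frac{\epsilon\ell^{s+1}}{s+1}\Big\},$$

and (4.6) holds again. This proves (a).

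(b) Here $\nu_t=(g_1^2/\epsilon)^{1/(2r+t+1)}$ and $\mathcal B_t(x)\asymp\epsilon\nu_t^{t+1}(\nu_t/x)^{2r}$. Efficiency forces $(\nu_0/N)^{2r}=O(1)$, so $N\ge(1-o(1))\nu_0$ and

$$R_s(N)\ge(1-o(1))\,\epsilon\nu_0^{s+1}/(s+1).$$

On the other hand, $R_s^*\le R_s(\eta\nu_s)\sim\epsilon(\eta\nu_s)^{s+1}/(s+1)$. Finally, $(\nu_0/\nu_s)^{s+1}\sim n^\kappa$.

(c) For a sequence $n_j$, put $\epsilon_j=\sigma^2/n_j$ and $K_j=\lfloor n_j^{1/(s+2)}\rfloor$. Let $g_{K_j}^2=\delta\epsilon_jK_j$, and let all other coefficients vanish. Since $K_j^sg_{K_j}^2\le\sigma^2n_j^{-1/(s+2)}$, we can let $n_j$ grow so fast that

$$K_{j-1}\le K_j^{1/4},\qquad \sum_{i>j}K_i^sg_{K_i}^2\le\epsilon_j/j.$$

In particular $\|f\|_q<\infty$.

Take $n=n_j$, $K=K_j$ and $x\ge\sqrt K$. The frequencies other than $K$ contribute $O(K^{-r/2})+o(\epsilon)=o(\epsilon)$ to either bias. Hence $R_0^*\le R_0(\sqrt K)\le(\delta+o(1))\epsilon K$. By efficiency and (4.2), $N\le(\delta+o(1))K$. So $b_K(N)\to1$, and $R_s(N)\ge(\delta-o(1))\epsilon K^{s+1}$. But $R_s^*\le R_s(\eta K)\sim\epsilon(\eta K)^{s+1}/(s+1)$. ∎

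## 5. THE ERRORS OF THE GCV ESTIMATE

In this section the $\xi_k$ are independent standard normal variables. Put $\bar a=n^{-1}\sum_{k\le n}a_k$. Let $\hat\theta$ be a measurable minimizer of

$$\mathrm{GCV}(\theta)=(1-\bar a)^{-2}\sum_{k\le n}b_k^2y_k^2$$

over $\{\theta\in\Theta:\bar a\le\frac12\}$, and let $\hat I_n=E\,D_s(\hat\theta)/R_s^*$.

Write $S=\sum_{k\le n}\xi_k^2$ and $u_t(\theta)=(R_t(\theta)/\epsilon)^{1/(t+1)}$. By Lemma 1, $u_t\gtrsim\max(N,\nu_t)\ge1$.

For one ordered family of smoothers, bounds like the following go back to Kneip [6]. Our family is not ordered when $\mu$ varies, so we use two results from [12].

- **Covering numbers (Theorem 2.6.7).** For a VC-subgraph class with envelope $F$, the $L_2$ covering number at radius $\delta\|F\|_2$, $0<\delta<1$, is at most $C\delta^{-C}$. The constant $C$ depends only on the VC index, and not on the measure.
- **Chaining (Corollary 2.2.5).** Suppose the increments of a separable process are bounded by a metric in the Orlicz norm of $\psi_1(x)=e^x-1$. Then the $\psi_1$ norm of its oscillation is at most a constant times the integral of $\log(1+\text{packing number})$ up to the diameter.

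**Lemma 5.** *There is a random variable $Z\ge0$ with $\|Z\|_{\psi_1}\le C$ such that $|S-n|\le Z\sqrt n$ and, for all $\theta\in\Theta$ and $t\in\{0,s\}$,*

$$|D_t-R_t|\le Zu_t^{-1/4}R_t, \tag{5.1}$$

$$\Big|\sum_{k\le n}(1-b_k^2)(\xi_k^2-1)\Big|+\epsilon^{-1/2}\Big|\sum_{k\le n}b_k^2g_k\xi_k\Big|\le Zu_0^{3/4}. \tag{5.2}$$

**Proof.** We must bound four sums $\sum_{k\le n}v_k(\theta)\zeta_k$, with $\zeta_k=\xi_k^2-1$ or $\zeta_k=\xi_k$. Their coefficients are

$$\epsilon w_{k,t}a_k^2,\qquad \sqrt\epsilon\,w_{k,t}a_kb_kg_k,\qquad \epsilon(1-b_k^2),\qquad \sqrt\epsilon\,b_k^2g_k,$$

where $t=0$ in the last two.

Fix $K\in\{1,2,4,\dots\}$ for which $\Theta_K=\{\theta:u_t(\theta)\le K\}$ is nonempty. On this set,

$$N\le CK,\qquad a_k\le C\min\{1,(K/k)^{r_0}\},\qquad \mathcal B_t\le\epsilon K^{t+1}.$$

We claim that, in the Euclidean norm,

$$\sup_{\Theta_K}\|v(\theta)\|\lesssim\epsilon K^{t+1/2},\qquad \Big\|\big(\sup_{\Theta_K}|v_k(\theta)|\big)_k\Big\|\lesssim\epsilon K^{t+1}. \tag{5.3}$$

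For the first and third sums, both bounds follow from the bound on $a_k$ and $2r_0>t+1$.

For the second sum, $\|v\|^2\le\epsilon\mathcal B_t\max_kw_{k,t}a_k^2$ gives the first bound. The inequality $v_k^2\le\epsilon^2K^{t+1}w_{k,t}a_k^2$ gives the second.

For the fourth sum, $\|v\|^2\le\epsilon\mathcal B_0\le\epsilon^2K$. For its envelope use $|v_k|\le\epsilon\sqrt K$ when $k\le CK$, and $|v_k|\le\sqrt\epsilon|g_k|$ when $k>CK$. On the latter range $b_k\gtrsim1$, so $\sum_{k>CK}g_k^2\lesssim\epsilon K$. This proves (5.3).

The functions $k\mapsto\log x_k$ lie in the span of $1$, $\log k$ and $\log h_k^2$. Each coefficient has the form $v_k=c_k\varphi(\log x_k)$, where $c_k$ does not depend on $\theta$, and $\varphi$ is monotone or is the minimum of two monotone functions. Subsets of finite-dimensional spaces are VC-subgraph classes, and these operations preserve that property [12, Lemmas 2.6.15 and 2.6.18]. So the classes $\{\varphi(\log x_\cdot)\}$ have VC indices bounded by an absolute constant.

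Use the measure with masses proportional to $c_k^2$. By (5.3), the vectors $v(\theta)$, $\theta\in\Theta_K$, have covering number at most $C(1+\epsilon K^{t+1}/\delta)^C$ at Euclidean radius $\delta$. Bernstein's inequality gives $\|\sum v_k\zeta_k\|_{\psi_1}\lesssim\|v\|$ for every vector $v$. Chaining now yields

$$\Big\|\sup_{\Theta_K}\Big|\sum v_k\zeta_k\Big|\Big\|_{\psi_1}\lesssim\epsilon K^{t+1/2}\log(2K).$$

Divide each supremum by $\epsilon K^{t+3/4}$, and add over the dyadic $K$, the four sums and the values of $t$. Add also $|S-n|/\sqrt n$. The total has bounded $\psi_1$ norm, and a constant multiple of it serves as $Z$. ∎

**Lemma 6.** *We have $J(\hat\theta)\lesssim(1+Z)^4$. If $Q$ is fixed and $\nu_0\to\infty$, then $J(\hat\theta)\to1$ in probability.*

**Proof.** Put $u=u_0$, $u^*=R_0^*/\epsilon$ and $U=\mathrm{GCV}/\epsilon-S$. Let $\Delta=\epsilon^{-1}\sum_{k>n}g_k^2$, and note that $\Delta\le u^*$. Expanding the squares gives

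$$(1-\bar a)^2U=u-\Delta-n\bar a^2+e, \tag{5.4}$$

where

$$e=2\epsilon^{-1/2}\sum_{k\le n}b_k^2g_k\xi_k-\sum_{k\le n}(1-b_k^2)(\xi_k^2-1)+(2\bar a-\bar a^2)(S-n).$$

Since $n\bar a^2\le V_0\le u$, Lemma 5 gives $|e|\lesssim Zu^{3/4}$. Since $u^*\lesssim(1+Qn)^{1/(s+1)}$, the point $\theta_P$ satisfies $\bar a\le\frac12$ for $n\ge n_0$. Hence

$$U(\hat\theta)\le U(\theta_P)\le C(1+Z)u^*.$$

For $k\le(3L)^{-1/r_0}N$ we have $a_k\ge\frac34$. So whenever $\bar a\le\frac12$,

$$V_0-n\bar a^2=\sum_{k\le n}(a_k-\bar a)^2\ge cV_0-C.$$

Inserting this in (5.4) at $\hat\theta$ gives

$$u(\hat\theta)\lesssim(1+Z)u^*+Zu(\hat\theta)^{3/4},$$

which implies the first claim.

For the second claim, choose $\omega$ with $\frac12<\omega<\min(1,r_0)$. Then $a_k\le L(N/k)^\omega$, so

$$\bar a\lesssim(N/n)^\omega,\qquad n\bar a^2\lesssim N(N/n)^{2\omega-1}.$$

At both $\hat\theta$ and $\theta_P$ we have $N\lesssim u=O_P(u^*)$, where $u^*\to\infty$ and $u^*=o(n)$. Therefore (5.4) gives $U=u-\Delta+o_P(u^*)$ at both points. The claim follows from $U(\hat\theta)\le U(\theta_P)$. ∎

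## 6. CONDITIONS FOR INSENSITIVITY, AND THE WORST CASE

For fixed $m$, $f\ne0$ and real $N\ge1$, define

$$\Gamma(N)=\frac{\sum_{k\le N}(k/N)^{4m+2\beta-\gamma}\,k^\gamma f_k^2}{\sum_{k>N}k^\gamma f_k^2}\in[0,\infty].$$

Let $\lambda_q$ denote a minimizer of $\mathrm{MSE}_q$. Recall that $s=\gamma+2\beta$, $r=2(m+\beta)$, $p=2r+s+1$ and $\kappa=s(s+1)/\{(2r+1)p\}$. For MSSE, take $\gamma=0$.

**Theorem.** *Assume (2.1) and $\|f\|_q<\infty$.*

**(A)** *Uniformly in $f$ and $\mathcal M$, for $n\ge n_0$,*

$$I_n\asymp\Big(\frac{\nu}{\nu_s}\Big)^{s+1}\asymp1+\Big(\frac n{\sigma^2}\Big)^s\frac{(\min\mathrm{MSPE})^{s+1}}{\min\mathrm{MSE}_q}.$$

**(B)** *Fix $\mathcal M=\{m\}$ and $f\neq0$.*

*(i) $I_n$ is bounded if and only if $\Gamma$ is bounded. This is also necessary and sufficient for some sequence of parameters to be optimal for both MSPE and $\mathrm{MSE}_q$.*

*(ii) All sequences $\lambda$ that are optimal for either risk have one and the same order if and only if $0<\liminf\Gamma\le\limsup\Gamma<\infty$.*

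*(iii) $I_n\to\infty$ if and only if $\Gamma(N)\to\infty$. In that case $\lambda_P=o(\lambda_q)$.*

**(C)** *Fix $\mathcal M=\{m\}$ and $(\gamma+1)/2<\alpha_1\le\alpha_2<\infty$. Put*

$$A_1=\min(2\alpha_1+2\beta,\,2r+1),\qquad A_2=\min(2\alpha_2+2\beta,\,p).$$

*Among all $f$ with $k^{-\alpha_2}\lesssim|f_k|\lesssim k^{-\alpha_1}$, with constants depending on $f$,*

$$\max_f\ \limsup_{n\to\infty}\frac{\log I_n}{\log n}=\kappa\,\frac{1-A_1/A_2}{1-A_1/p}. \tag{6.1}$$

**(D)** *For each $Q>0$, uniformly in $\mathcal M$ and with constants depending also on $Q$,*

$$\sup\{I_n:\|f\|_q^2\le Q\sigma^2\}\asymp n^\kappa.$$

*For a sequence $\mathcal M_n$ with $m_n=\max\mathcal M_n$, the inefficiency is bounded for every $f$ if and only if $\liminf m_n/\sqrt{\log n}>0$.*

**(E)** *Suppose that $\mathcal M=\{m_n\}$, $m_n\to\infty$, $m_n=o(\log n)$, and that $w_k/k^s$ converges. Then*

$$\sup_{f\ne0}\ \limsup_{n\to\infty}\frac{I_n}{\max\{s+1,\,n^\kappa\}}=1.$$

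**(F)** *Suppose that the $\xi_k$ are independent standard normal variables. Then $\hat I_n\asymp I_n$ uniformly in $f$ and $\mathcal M$, for $n\ge n_0$, and (E) holds with $\hat I_n$ in place of $I_n$. Moreover, any data-based choice $\tilde\theta\in\Theta$ with $E\,D_0(\tilde\theta)\le C_1R_0^*$ satisfies*

$$E\,D_s(\tilde\theta)\ge c\,I_nR_s^*,$$

*where $c>0$ depends also on $C_1$.*

**Proof.**

(A) Apply Lemma 2 with $J=1$, and then Lemma 1.

(B) In this part and the next, constants may depend on $f$, $m$ and $\sigma$. Put

$$H(N)=\sum_{k\le N}(k/N)^{2r}g_k^2,\qquad T(N)=\sum_{k>N}(k/N)^sg_k^2,\qquad \rho(N)=\frac{N^sB_0(N)}{B_s(N)}.$$

Then $\Gamma\asymp H/T$, and

$$H\le B_0\le H+T,\qquad T\le N^{-s}B_s\le H+T. \tag{6.2}$$

For large $n$ both balancing points exceed 1, so $B_0(\nu_s)/(\epsilon\nu_s)=\rho(\nu_s)$. By (2.3),

$$\nu_0/\nu_s\ \text{ lies between }\ \rho(\nu_s)\ \text{ and }\ \rho(\nu_s)^{1/(2r+1)}. \tag{6.3}$$

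As $n$ increases, $\nu_s\to\infty$. By (2.3), the ratio of consecutive values of $\nu_s$ is at most $(n+1)/n$, and $\rho$ changes by a bounded factor on each interval $[N,2N]$. Together with (A), this shows that $I_n$ is bounded exactly when $\rho$ is bounded, and that $I_n\to\infty$ exactly when $\rho\to\infty$.

By (6.2), $\rho\le1+H/T$. For $z\ge1$ we also have

$$B_0(zN)\ge z^{-2r}H(N),\qquad B_s(zN)\le N^s\{z^{-2r}H(N)+T(N)\}.$$

Hence, when $H(N)>0$,

$$1/\rho(zN)\le z^{-s}+z^{2r-s}\,T(N)/H(N). \tag{6.4}$$

If $\rho\le C$ with $C\geq1$, take $z^s=2C$ in (6.4) to see that $H/T$ is bounded. If $H/T\to\infty$, then (6.4) gives $\limsup1/\rho\le z^{-s}$ for every $z$, so $\rho\to\infty$. This proves the first equivalence in (i) and the equivalence in (iii).

If some sequence is optimal for both risks, (3.2) gives $\nu=O(\nu_s)$, so $I_n$ is bounded. Conversely, if $I_n$ is bounded, then $\lambda_P$ is such a sequence. This completes (i).

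If $I_n\to\infty$, then $\nu_0/\nu_s\to\infty$. By (3.1), the minimizer of $R_0$ has $N\gtrsim\nu_0$, whereas the minimizer of $R_s$ has $N\lesssim\nu_s$. Hence $\lambda_P=o(\lambda_q)$, which completes (iii).

For (ii), suppose first that $H\asymp T$ for large $N$. Put $\mathcal E(N)=N^sT(N)$, which is nonincreasing. By (6.2), $B_s\asymp N^sB_0\asymp\mathcal E$, so $\nu_0\asymp\nu_s$ by (6.3). By Fubini's theorem, for large $N$ and $z>1$,

$$\mathcal E(zN)\log z\le\int_N^\infty\mathcal E(x)\frac{dx}x\lesssim\int_N^\infty x^{s-1}H(x)\,dx=\frac{N^sH(N)+\mathcal E(N)}{2r-s}\lesssim\mathcal E(N).$$

Thus $B_t(zN)\lesssim B_t(N)/\log z$ for $t=0,s$. A sequence $N$ that is optimal for $R_t$ tends to infinity and satisfies $N\lesssim\nu_t$ and $B_t(N)\lesssim B_t(\nu_t)$. It follows that $N\asymp\nu_t$.

Conversely, suppose that all optimal sequences have the same order. By Lemma 1, $\nu_0\asymp\nu_s$, so $\Gamma$ is bounded. Suppose that $T(N_j)/H(N_j)\to\infty$ for some $N_j\to\infty$. Choose $z_j\to\infty$ with $z_j\le N_j$ and $z_j^{2r}H(N_j)\le T(N_j)$. Then

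$$B_s(N_j/z_j)\le N_j^s\{z_j^{2r}H(N_j)+T(N_j)\}\le2B_s(N_j).$$

After passing to a subsequence, choose distinct $n_j$ at which $\nu_s\le N_j\le2\nu_s$. The sequence equal to $N_j/z_j$ at $n_j$, and to $\nu_s$ at all other $n$, is optimal for $R_s$. It does not have the order of $\nu_s$, which is a contradiction.

(C) The lower bound on $|f_k|$ gives $B_s(N)\gtrsim N^{s+1-A_2}$, so $\nu_s\gtrsim n^{1/A_2}$. The upper bound gives $G_A<\infty$ for $0\le A<A_1$. By (A) and Lemma 3,

$$\limsup\frac{\log I_n}{\log n}\le\kappa\,\frac{1-A/A_2}{1-A/p}.$$

Letting $A\uparrow A_1$ gives the upper bound in (6.1).

For attainment, first take $f_k=k^{-\alpha}$ and put $A=2\alpha+2\beta$. Summing the series for $B_t$ gives

$$\nu_t\asymp\begin{cases}n^{1/A},&A<2r+t+1,\\ (n\log n)^{1/A},&A=2r+t+1,\\ n^{1/(2r+t+1)},&A>2r+t+1.\end{cases} \tag{6.5}$$

So $f_k=k^{-\alpha_2}$ attains (6.1) if $A_1=2r+1$, if $A_2=p$, or if $A_1=A_2$.

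In the remaining case, $A_i=2\alpha_i+2\beta$ and $s+1<A_1<A_2<p$. Let $f_k=k^{-\alpha_1}$ on the blocks $K_j<k\le2K_j$, and let $f_k=k^{-\alpha_2}$ elsewhere. Define $X_j$ by

$$X_j^{p-A_2}=K_j^{p-A_1},$$

so that $X_j/K_j\to\infty$ as $K_j\to\infty$. Choose the integers $K_j$ successively so that $K_{j+1}\ge2K_j$ and $K_{j+1}^{s+1-A_1}\le X_j^{s+1-A_2}$.

Take $n=\lceil X_j^{A_2}\rceil$, and write $X=X_j$ and $K=K_j$. The background, the blocks up to $j$, and the later blocks give

$$B_s(X)\lesssim X^{s+1-A_2}+K^{p-A_1}X^{-2r}+K_{j+1}^{s+1-A_1}\lesssim\epsilon X^{s+1}.$$

Block $j$ alone gives

$$B_0(X)\gtrsim K^{2r+1-A_1}X^{-2r}\asymp(X/K)^s\epsilon X.$$

By (2.3), $\nu_s\lesssim X$ and $\nu_0\gtrsim X(X/K)^{s/(2r+1)}$. Since $X/K\asymp n^{(1-A_1/A_2)/(p-A_1)}$, part (A) gives the lower bound in (6.1).

(D) Lemma 3 with $A=0$, together with $G_0\le L\|f\|_q^2$, gives

$$(\nu/\nu_s)^{s+1}\lesssim1+(LQn)^\kappa.$$

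If $f_1$ is the only nonzero coefficient and $g_1^2\ge\epsilon$, then $(\nu/\nu_s)^{s+1}=(g_1^2/\epsilon)^\kappa$. As $\kappa<1$, these two facts and (A) give the order of the supremum. They also show that the inefficiency is bounded for every $f$ exactly when $\kappa\log n$ is bounded. Finally, $\kappa\asymp m^{-2}$.

(E) Multiplying the loss by a constant does not change $I_n$, so we may assume (4.1). Lemma 4(a) gives the upper bound. If $n^\kappa\ge s+1$ infinitely often, Lemma 4(b) gives equality. Otherwise use Lemma 4(c) and let $\delta\uparrow1$.

(F) By (5.1), (3.2) and Lemma 6,

$$D_0(\hat\theta)\lesssim(1+Z)^5R_0^*,\qquad D_s(\hat\theta)\lesssim(1+Z)^{4s+5}\epsilon\nu^{s+1}. \tag{6.6}$$

Thus $\hat I_n\lesssim I_n$, and $\hat\theta$ satisfies the hypothesis on $\tilde\theta$. The reverse inequality will therefore follow from the last assertion of (F), which we prove next.

For a suitable constant $z_0$, the event

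$$\{Z\le z_0,\ D_0(\tilde\theta)\le4C_1R_0^*\}$$

has probability at least $\frac12$. On this event, (5.1) shows that either $u_0(\tilde\theta)\le(2z_0)^4$ or $R_0(\tilde\theta)\le2D_0(\tilde\theta)$. In both cases $J(\tilde\theta)$ is bounded, so $R_s(\tilde\theta)\gtrsim\epsilon\nu^{s+1}$ by (3.2). If $\nu$ exceeds a suitable constant, (5.1) then gives $D_s(\tilde\theta)\ge\frac12R_s(\tilde\theta)$, as required.

If $\nu$ is below that constant, it suffices to show that $E\,D_s(\tilde\theta)\gtrsim\epsilon$. On the event $\{g_1\xi_1\le0,\ |\xi_1|\ge1\}$, whose probability is bounded below, the first term of $D_s$ is at least $w_1a_1^2\epsilon\gtrsim\epsilon$ for every $\theta$.

It remains to prove (E) for $\hat I_n$. Under (4.1), both $\nu_0$ and $\nu_s$ tend to infinity. Hence $D_s(\hat\theta)/R_s(\hat\theta)\to1$ in probability, by (5.1). By Lemma 6 there are numbers $\delta_n\to0$ with $P\{J(\hat\theta)\le1+\delta_n\}\to1$.

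The bounds of Lemma 4 hold for every efficient sequence, so they hold uniformly on $\{N:J(N)\le1+\delta_n\}$. They therefore hold in probability for $D_s(\hat\theta)/R_s^*$. By (6.6) and (D), the variables $D_s(\hat\theta)/(n^\kappa R_s^*)$ are uniformly integrable. So the bounds hold in expectation, and the argument for (E) applies. ∎

Several consequences deserve mention.

For $|f_k|\asymp k^{-\alpha}$, the function $\Gamma$ is bounded above and below if $\alpha<2m+\beta+\frac12$, and tends to infinity otherwise. Part (B), with (6.5), therefore recovers the dichotomy and the rates of [13]. Part (A) also supplies the exact orders on the two boundaries:

$$I_n\asymp(\log n)^{(s+1)/(2r+1)}\ \text{ if }2\alpha+2\beta=2r+1,\qquad I_n\asymp n^\kappa(\log n)^{-(s+1)/p}\ \text{ if }2\alpha+2\beta=p.$$

For $\gamma=0$, boundedness of $\Gamma$ is condition (1.1). It says that the $L_2$ modulus of smoothness of $f$ of order $2m+\beta$ is comparable to the error of best trigonometric approximation. In other words, Jackson's inequality can be reversed for $f$. Rathore [10] studied this property in approximation theory, and (6.4) is an $L_2$ version of his comparison of moduli of different orders. The lower bound on $\Gamma$ in (B)(ii) is of the same type as the regularity condition used by Kindermann and Neubauer [5] for heuristic parameter choice.

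The exponent (6.1) is positive whenever $\alpha_1<\alpha_2$. So no fixed order gives insensitivity for all solutions lying between two different power laws. A slowly growing order does. For example, take $m_0=1$ and normal errors, and let GCV choose both $\lambda$ and an order in $\{1,\dots,\lceil\sqrt{\log n}\,\rceil\}$. By (D) and (F), this one estimate has expected loss within a constant factor of the best risk in that family. This holds for every $\gamma$ with $-2\beta<\gamma<3+2\beta$, every $f$ with $\|f\|_q<\infty$, and all large $n$.

The exponent $\kappa$ is small. For MSSE with $m=2$ and $\beta=1$ it equals $2/65$, which is consistent with the numerical experience reported in [13]. The results are asymptotic, however, and outside (E) we have not computed the constants. We have also not treated aliasing or exponentially decaying kernels.
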